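# Debiased Off-Policy Evaluation When the Relevant State Variables Are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

An analyst who knows which state variables drive a recommendation system can evaluate a new policy from $N$ logged trajectories without paying for the horizon $T$. We determine the cost of not knowing them. Suppose that a bounded number of the $p$ recorded variables are relevant, the others are exogenous, and the logging policy is known. If $\log p$ grows like $N^\beta$, then under exploration and coverage conditions the minimax mean squared error is of order $T^{\lfloor \beta/(1-\beta)\rfloor}/N$. This holds for every $\beta\in(0,1)$ at which the exponent does not jump, and for horizons up to a small power of $N$. The curse of horizon thus returns one power at a time. The rate is attained by a new family of asymptotically normal estimators that need no minimum signal strength. For $\beta<1/2$, we attain the efficiency bound of an analyst who knows the relevant variables, even if the logging policy is unknown. If irrelevant variables may respond to actions, three state variables suffice to make the required sample size exponential in $T$.

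## 1 Introduction

Recommendation and advertising platforms record many more variables than matter for their outcomes. Off-policy evaluation uses these records to predict how an undeployed algorithm would perform. The analyst is rarely told which variables to keep.

Two debiased estimators are available for this task. Narita, Yasui and Yata (2021) cross-fit the doubly robust estimator of Jiang and Li (2016) and Thomas and Brunskill (2016). They stress that it remains usable when the important variables are unknown, and they test it on a control problem with moving, irrelevant pixels. Its weights are products over the whole trajectory, so its variance can be exponential in the horizon. Kallus and Uehara (2020) replace these products by marginal state ratios. This removes the exponential factor, but the estimator is biased if the retained variables are not Markov.

Variable selection does not settle the tradeoff, because weakly relevant variables cannot be told apart from irrelevant ones. We therefore ask how accurately a policy can be evaluated when the relevant variables are unknown and some of them are undetectable.

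**Method.** We introduce estimators indexed by an order $d$. Order $0$ uses the score of Kallus and Uehara, and order $T$ uses that of Narita, Yasui and Yata. If the omitted variables interact with the retained ones with strength $\eta$, the estimator of order $d$ has bias $O(\eta^{d+2})$, up to a polynomial in $T$. Its asymptotic variance is $O(T^d/N)$. A selection step guarantees $\eta\lesssim\sqrt{\log(pN)/N}$.

**Main Result.** We prove that this exchange of bias for variance is optimal. With exogenous irrelevant variables, a known logging policy and $\log p\asymp N^\beta$, the minimax mean squared error (MSE) is as follows.

| Range of $\beta$ | Minimax MSE |
|---|---|
| $(0,\,1/2)$ | $1/N$ |
| $(1/2,\,2/3)$ | $T/N$ |
| $(2/3,\,3/4)$ | $T^2/N$ |
| $\left(\frac d{d+1},\,\frac{d+1}{d+2}\right)$ | $T^d/N$ |

An analyst who knows the relevant variables has MSE of order $1/N$ in every row. In the first row we match that analyst's asymptotic variance exactly, whether or not the logging policy is known. In the other rows, $\sqrt N$-consistency is impossible without the logging policy.

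**Role of Exogeneity.** If irrelevant variables can respond to actions, the minimax MSE under fair-coin logging and a constant evaluation policy is of order $\min\{1,2^T/N\}$. In that case the estimator of Narita, Yasui and Yata is rate optimal.

## 2 Setup

### 2.1 Data Generating Process

We observe $N$ independent trajectories $H=(S_1,A_1,\dots,S_T,A_T)$ generated by a behavior policy $\pi_b$. States lie in $\{-1,1\}^p$ and actions lie in a finite set $\mathcal A$. For $B\subset[p]$, let $S_t^B$ be the subvector of variables in $B$. Policies and transitions may vary with $t$. We take $p\ge2$, $T\le N$ and $N$ even.

The evaluation policy $\pi_e$ is known and reads only a known set $J_0$ of variables. The reward is $R_t=r_t(S_t^{J_0},A_t)$, for known functions $r_t\ge0$ with $\sum_t\max r_t\le1$. A random outcome, such as a click, is represented as a state variable in $J_0$. The normalization covers terminal, average and normalized discounted rewards.

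There is an unknown set $J\supset J_0$ of relevant variables. Write $X_t=S_t^J$, and let $\mathcal X_t$ be the support of $X_t$ under $\pi_b$. Let $P^b_{s,t}(x,x')$ and $P^e_{s,t}(x,x')$ be the probabilities of $X_t=x'$ given $X_s=x$ under the two policies.

**Assumption 1.** For known constants $k$ and $c\in(0,1)$, we have $|J|\le k$ and the following.

- (a) *Exogeneity.* The process $(X_t,A_t)$ is a Markov decision process (MDP) with transitions $P_t(\cdot\mid x,a)$ and policy $\pi_b(\cdot\mid x)$. The path of the other variables is independent of the path of $(X_t,A_t)$.
- (b) *Exploration.* For all $t$, $x\in\mathcal X_t$ and $a$, we have $\Pr_b(X_t=x)\ge c$ and $\pi_b(a\mid x)\ge c$.
- (c) *Coverage.* For all $s<t$, $x\in\mathcal X_s$ and $x'$, we have $P^e_{s,t}(x,x')\le P^b_{s,t}(x,x')/c$.

The irrelevant variables may depend on one another, and on their own past, in any way. Part (c) is the usual bound on marginal ratios, imposed from every starting state. It allows trajectory weights that are exponential in $T$. We assume neither mixing nor a lower bound on the effect of a relevant variable.

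When $\pi_b$ is known, we include the variables it reads in $J_0$.

### 2.2 Prediction Target

The target is
$$V=\mathbb E_e\Big[\sum_{t=1}^TR_t\Big].$$
Let $\mathcal R_{\rm known}$ be the infimum over estimators of the largest MSE over instances satisfying Assumption 1, when the estimator is given $J_0$, $r$, $\pi_e$ and $\pi_b$. Define $\mathcal R_{\rm unknown}$ in the same way with $\pi_b$ withheld.

The instance, $T$ and $p$ may change with $N$. The letter $C$ denotes positive constants that depend only on $k$, $c$ and the order $d$.

## 3 Estimator and Its Properties

Add a dummy step $0$ with one state and one action, so that $P^b_{0,t}$ and $P^e_{0,t}$ are the marginal laws of $X_t$. Let $q_t$ and $v_t$ be the action-value and state-value functions of $\pi_e$, with $v_{T+1}=0$. Define
$$\rho_t=\frac{\pi_e(A_t\mid X_t)}{\pi_b(A_t\mid X_t)},\qquad w_{s,t}=\frac{P^e_{s,t}(X_s,X_t)}{P^b_{s,t}(X_s,X_t)},\qquad D_{s,t}=\rho_sw_{s+1,t}-w_{s,t}.$$
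In particular, $\rho_0=1$ and $w_{t,t}=1$. Our weights are defined recursively by
$$W^{(0)}_t=w_{0,t},\qquad W_t^{(j)}=w_{0,t}+\sum_{s=0}^{t-1}W_s^{(j-1)}D_{s,t}.\tag{1}$$
The score of order $d$ is
$$\psi_d(H)=v_1(X_1)+\sum_{t=1}^TW_t^{(d)}\rho_t\delta_t,\qquad \delta_t=R_t+v_{t+1}(X_{t+1})-q_t(X_t,A_t).\tag{2}$$

To select variables, we use a measure of dependence. For disjoint $B,I\subset[p]$, let $\Delta(B,I)$ be the maximum over $t\le T$ of the $\ell_1$ distance between the joint law of the two vectors
$$(S_t^B,A_t,S_{t+1}^B)\quad\text{and}\quad(S_t^I,S_{t+1}^I)$$
and the product of their laws. Here $S_{T+1}$ is a constant. Let $\hat\Delta$ be the same quantity computed from empirical laws, and set
$$\eta=\frac{3\cdot2^{4k}}{c}\sqrt{\frac{(4k+2)\log(pN)}{N}}.$$

The estimator is computed in four steps.

1. Split the trajectories into two equal folds. Carry out Steps 2 and 3 on each fold.
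2. Call $B$ *admissible* if $J_0\subset B$, $|B|\le k$, and
$$\hat\Delta(B,I)\le\big(2(k-|B|)+1\big)\eta$$
for every $I$ disjoint from $B$ with $|I|\le k$. Let $\hat J$ be an admissible set of smallest size, or $J_0$ if there is none.
3. Fit a tabular MDP to $Y_t=S_t^{\hat J}$ by empirical frequencies, using arbitrary distributions in empty cells. Fit $\pi_b$ in the same way if it is unknown. Compute $\hat q_t,\hat v_t,\hat\rho_t,\hat w_{s,t}$ in this MDP. Truncate $\hat\rho_t$ and $\hat w_{s,t}$ at $1/c$, with $0/0=0$.
4. Substitute these functions into (1) and (2), and evaluate the resulting score $\hat\psi_d$ on the other fold. Let $\hat V_d$ and $\hat\sigma_d^2$ be the sample mean and sample variance of the $N$ scores.

Step 2 examines $O(p^{2k})$ pairs of sets. Given the fitted ratios, each order of (1) takes $O(T^2)$ operations per trajectory. Two features explain why the procedure works.

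**A. One-Sided Selection.** With high probability, $\hat J$ contains no irrelevant variable. It may omit relevant ones, but these are then nearly independent of the retained variables and the actions. To bias the estimate, an omitted variable must both be moved by the policy and move the outcome. Each link has strength $O(\eta)$, so the bias of order $0$ is quadratic in $\eta$.

**B. Higher-Order Orthogonality.** Let $L_t=\rho_0\cdots\rho_{t-1}$ be the cumulative weight, with $L_0=1$. Telescoping gives $L_t=w_{0,t}+\sum_{s<t}L_sD_{s,t}$. Subtracting (1), we obtain
$$L_t-W_t^{(j)}=\sum_{s<t}\big(L_s-W_s^{(j-1)}\big)D_{s,t}.\tag{3}$$
This identity uses only $w_{t,t}=1$, so it also holds with the fitted ratios $\hat w_{s,t}$. It implies $W_t^{(j)}=L_t$ for $j\ge t$. Hence $\psi_T$ is the sequential doubly robust score.

The true increments satisfy
$$\mathbb E_b\big[D_{s,t}\mathbf 1\{X_t=x'\}\mid X_s=x\big]=P^e_{s,t}(x,x')-P^e_{s,t}(x,x')=0.\tag{4}$$
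The fitted increments satisfy (4) approximately, so each use of (3) gains a factor proportional to $\eta$ in the bias. Equation (4) also makes the summands in (1) orthogonal given $X_t$. Each order therefore costs one factor of $T$ in variance, rather than $T^2$.

### 3.1 $\sqrt N$-consistency and Asymptotic Normality

Let $\sigma_d^2=\operatorname{Var}_b\psi_d(H)$. The number $\sigma_0^2$ is the semiparametric efficiency bound in the MDP with state $X_t$ (Kallus and Uehara, 2020). It is the benchmark for an analyst who knows $J$.

**Proposition 1.** *Suppose that Assumption 1 holds. Let $d\ge0$ be fixed, with $d=0$ if $\pi_b$ is unknown.*

*(a) We have $\sigma_0^2\le\sigma_d^2\le CT^d$.*

*(b) The MSE of $\hat V_d$, truncated to $[0,1]$, is at most*
$$C\left\{\frac{T^d+\mathbf 1\{d\ge1\}\,T^{2d+3}\eta}{N}+T^{4d+4}\eta^{2d+4}\right\}.$$

*(c) Suppose that $\sigma_0^2$ is bounded away from zero and $\sqrt N\,T^{2d+2}\eta^{d+2}\to0$. If $d\ge1$, suppose also that $T^{2d+3}\eta\to0$. Then*
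$$\sqrt N\,\sigma_d^{-1}(\hat V_d-V)\rightsquigarrow N(0,1)\qquad\text{and}\qquad\hat\sigma_d^2/\sigma_d^2\overset p\to1.$$

The proof is in Appendix B. Part (c) holds along every sequence of instances meeting its conditions. The interval $\hat V_d\pm z_{1-\alpha/2}\hat\sigma_d/\sqrt N$ is therefore uniformly valid over such instances, including those in which selection misses relevant variables. Taking $d=0$ gives the following.

**Corollary 1.** *Suppose that Assumption 1 holds, $\sigma_0^2$ is bounded away from zero, and $T^2\log(pN)=o(\sqrt N)$. Then $\hat V_0$ is asymptotically normal with variance $\sigma_0^2/N$, whether or not $\pi_b$ is known.*

### 3.2 Minimax Optimality

The next result applies to all estimators, with no restriction on computation.

**Proposition 2.** *Let $k\ge3$, $c\le1/16$ and $p\ge513$. Both minimax risks are at least $1/(CN)$. Moreover:*

*(a) For every $d\ge1$ and $T\ge2d+2$,*
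$$\mathcal R_{\rm known}\ge\frac1C\min\left\{1,\ \frac{T^d}N,\ \Big(\frac{\log p}N\Big)^{d+1}\right\}.$$

*(b) For every $T\ge2$,*
$$\mathcal R_{\rm unknown}\ge\frac1C\min\left\{1,\ \Big(\frac{\log p}N\Big)^2\right\}.$$

The proof is in Appendix C. For (a), we hide two relevant variables among many exogenous imitations. The pair passes a weak signal through $d$ successive stretches of time. Its only statistically visible effect is an interaction among $d$ averages of actions. Each average is of order one under $\pi_e$ and of order $T^{-1/2}$ under $\pi_b$.

Together, the two propositions give our main result.

**Theorem 1.** *Let $k\ge3$ and $c\le1/16$. Fix $\beta\in(0,1)$ such that $\beta/(1-\beta)$ is not an integer, and put*
$$d=\Big\lfloor\frac\beta{1-\beta}\Big\rfloor,\qquad\tau=\frac{\min\{(d+2)(1-\beta)-1,\ 1-(d+1)(1-\beta)\}}{4d+7}>0.$$
*If $\log p\asymp N^\beta$, then uniformly over $1\le T\le N^\tau$ and for all large $N$,*
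$$\mathcal R_{\rm known}\asymp\frac{T^d}{N}.$$
*The truncated estimator $\hat V_d$ attains this rate. If $\sigma_0^2$ is bounded away from zero, the conclusions of Proposition 1(c) hold.*

*Proof.* Call the two numbers in the minimum $\kappa$ and $\kappa'$. Both are positive, and $\kappa+\kappa'=1-\beta$. Since $\eta^2\asymp N^{\beta-1}$,
$$NT^{4d+4}\eta^{2d+4}\asymp T^{4d+4}N^{-\kappa}\to0,\qquad(T^{2d+3}\eta)^2\asymp T^{4d+6}N^{\beta-1}\to0.$$
Proposition 1 gives the upper bound and the limit statements. For the lower bound,
$$(\log p/N)^{d+1}\asymp N^{\kappa'}/N\ge T^d/N,$$
so Proposition 2(a) applies. If $d=0$ or $T<2d+2$, the bound $1/(CN)$ suffices. ∎

**Remark 1.** An analyst who knows $J$ can discard the other variables. Proposition 1(b) with bounded $p$ and $d=0$ then gives MSE $O(1/N)$ throughout the range of Theorem 1. The factor $T^d$ is therefore the price of not knowing $J$.

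**Remark 2.** For $\beta>1/2$ and $2\le T\le N^{o(1)}$, Propositions 1(b) and 2(b) give $\mathcal R_{\rm unknown}=N^{-2(1-\beta)+o(1)}$. Knowing the behavior policy leaves the classical efficiency bound unchanged, but here it changes the rate.

### 3.3 Contextual Bandits as a Special Case

A contextual bandit corresponds to $T=2$, with the outcome recorded in the second state. With known $\pi_b$, importance weighting has MSE $O(1/N)$ for every $p$. All rows of the table in Section 1 then have the same order. The transitions in Theorem 1 appear only when the horizon grows.

## 4 Irrelevant Variables That Respond to Actions

A variable can be irrelevant to rewards and still respond to the system's actions. To allow for this, drop the independence requirement in Assumption 1(a). Require only that, given the entire past, $A_t$ has law $\pi_b(\cdot\mid X_t)$ and $X_{t+1}$ has law $P_t(\cdot\mid X_t,A_t)$. Nothing changes for an analyst who knows $J$.

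**Proposition 3.** *In this larger model, let $k\ge2$, $c\le1/16$ and $T\ge3$. Let $\pi_b$ be a known fair coin on $\mathcal A=\{-1,1\}$, and let $\pi_e$ always choose $1$.*

*(a) For every $p\ge3$, the minimax MSE is of order $\min\{1,2^T/N\}$. The truncated estimator $\hat V_T$ attains it.*

*(b) Suppose also that, at every step, every configuration of any $m$ variables has probability at least $4^{-m}$. For $p\ge513$, the minimax MSE is still at least $C^{-1}\min\{1,\ (\log p)/N,\ 2^T/N\}$.*

The proof is in Appendix D. Part (a) uses two variables that agree in the logs and disagree under the evaluation policy. Part (b) shows that excluding such collinearity does not restore Corollary 1, because $\log p$ then enters the leading term.

## 5 Related Work

The question comes from Narita, Yasui and Yata (2021), whose analysis builds on Chernozhukov et al. (2018). They prove asymptotic normality under high-level conditions on the nuisance estimators. Kallus and Uehara (2020) derive efficiency bounds with and without the Markov property. Xie, Ma and Wang (2019) and Yin and Wang (2020) give finite-sample bounds for tabular MDPs under conditions like Assumption 1(b). These efficiency results take the Markov state as given.

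Several papers reduce the state before evaluation. Pavse and Hanna (2023) and Hao et al. (2024) study state abstractions, and Zhao et al. (2026) study sparse additive models. Hao et al. (2021) treat sparse linear MDPs, with guarantees that either carry the logarithm of the dimension in the leading term or assume a minimum signal strength. To our knowledge, no earlier work determines how the number of candidate variables governs the minimax dependence on the horizon.

Assumption 1(a) is a version of the exogenous MDP of Efroni et al. (2022), who study online policy learning. We borrow from them the idea of favoring small sets through size-dependent tolerances, so that only relevant variables are selected. The quadratic bias at order $0$ follows the logic of double selection (Belloni, Chernozhukov and Hansen, 2014).

Higher-order bias correction goes back to Robins et al. (2008); see also Mackey, Syrgkanis and Zadik (2018). When all $w_{s,t}$ equal one, our weights reduce to the truncated expansion of $\prod_s(1+(\rho_s-1))$ used by Tang, Valko and Munos (2020). Recursion (1) expands around a Markov model instead, so that strong effects on retained variables cause no truncation bias. Yuan et al. (2021) and Hu and Wager (2023) use importance weights over a window of recent actions. Our correction covers interactions among steps at arbitrary distances.

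Hiding a signal at a random coordinate is a standard lower-bound method. Propositions 2(b) and 3(b) are sequential counterparts of results for sparse linear functionals (Cai and Guo, 2017; Collier, Comminades and Tsybakov, 2017). Exponential lower bounds related to Proposition 3(a) appear in Jia et al. (2024) for state aggregation and in Jajoo (2026) for history-dependent logging. The new ingredients behind Theorem 1 are recursion (1) and the construction for Proposition 2(a).

## 6 Conclusion

Exogenous variables cost nothing to first order while $T^2\log(pN)$ is small relative to $\sqrt N$. Beyond $\log p\asymp\sqrt N$, the minimax MSE gains a factor of $T$ at each threshold $\log p\asymp N^{d/(d+1)}$. One family of estimators attains the optimal rate between consecutive thresholds and gives valid confidence intervals.

The results have limits. We keep $k$ fixed, and both policies must ignore the exogenous variables. This is stronger than in the experiment of Narita, Yasui and Yata, where the policies see every pixel. We also do not determine the exact power of $T$ at the thresholds, or for horizons beyond $N^\tau$.

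## References

- Belloni, A., Chernozhukov, V., and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. *Review of Economic Studies*.
- Cai, T. T., and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Annals of Statistics*.
- Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*.
- Collier, O., Comminades, L., and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Annals of Statistics*.
- Efroni, Y., Foster, D. J., Misra, D., Krishnamurthy, A., and Langford, J. (2022). Sample-efficient reinforcement learning in the presence of exogenous information. *COLT*.
- Hao, B., Duan, Y., Lattimore, T., Szepesvári, C., and Wang, M. (2021). Sparse feature selection makes batch reinforcement learning more sample efficient. *ICML*.
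- Hao, M., Su, P., Hu, L., Szabó, Z., Zhao, Q., and Shi, C. (2024). Off-policy evaluation with deeply-abstracted states. arXiv:2406.19531.
- Hu, Y., and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics*.
- Jajoo, P. (2026). Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.
- Jia, Z., Rakhlin, A., Sekhari, A., and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. *COLT*.
- Jiang, N., and Li, L. (2016). Doubly robust off-policy value evaluation for reinforcement learning. *ICML*.
- Kallus, N., and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *JMLR*.
- Mackey, L., Syrgkanis, V., and Zadik, I. (2018). Orthogonal machine learning: Power and limitations. *ICML*.
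- Narita, Y., Yasui, S., and Yata, K. (2021). Debiased off-policy evaluation for recommendation systems. *RecSys*.
- Pavse, B. S., and Hanna, J. P. (2023). Scaling marginalized importance sampling to high-dimensional state-spaces via state abstraction. *AAAI*.
- Robins, J., Li, L., Tchetgen Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*.
- Tang, Y., Valko, M., and Munos, R. (2020). Taylor expansion policy optimization. *ICML*.
- Thomas, P., and Brunskill, E. (2016). Data-efficient off-policy policy evaluation for reinforcement learning. *ICML*.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Xie, T., Ma, Y., and Wang, Y.-X. (2019). Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. *NeurIPS*.
- Yin, M., and Wang, Y.-X. (2020). Asymptotically efficient off-policy evaluation for tabular reinforcement learning. *AISTATS*.
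- Yuan, C., Chandak, Y., Giguere, S., Thomas, P., and Niekum, S. (2021). SOPE: Spectrum of off-policy estimators. *NeurIPS*.
- Zhao, T., Shi, C., Qi, Z., and Wang, L. (2026). Sparse additive off-policy evaluation for reinforcement learning with potentially limited number of trajectories. arXiv:2608.22595.

# Appendices

## A Lemmas

Fix a training fold. Let $\mathcal E$ be the event that, for every $t$ and every $B$ with $|B|\le2k$, the empirical law of $(S_t^B,A_t,S_{t+1}^B)$ is within $\eta/3$ of its true law in $\ell_1$.

**Lemma 1.** *We have $\Pr(\mathcal E^c)\le C/N$. On $\mathcal E$, we have $J_0\subset\hat J\subset J$ and $\Delta(\hat J,J\setminus\hat J)\le(2k+2)\eta$.*

*Proof.* Assumption 1(b) gives $|\mathcal A|\le1/c$, so each law has at most $n_c=2^{4k}/c$ cells. By Hoeffding's inequality, a given cell frequency errs by more than $\eta/(3n_c)$ with probability at most $2(pN)^{-4k-2}$. There are at most $p^{4k}$ sets and $N$ steps. A union bound proves the first claim.

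On $\mathcal E$, we have $|\hat\Delta-\Delta|\le\eta$ for all pairs used in Step 2. Since $\Delta(J,I)=0$ for $I$ disjoint from $J$, the set $J$ is admissible.

Suppose that $B$ is admissible and $B'=B\cap J$ is strictly smaller. Take $I$ disjoint from $B'$ with $|I|\le k$. Then $I\cap J$ is disjoint from $B$, and
$$\Delta(B',I)=\Delta(B',I\cap J)\le\Delta(B,I\cap J).$$
The equality holds because the variables in $I\setminus J$ are independent of $(X,A)$. The inequality holds because marginalization contracts $\ell_1$ distance. Therefore
$$\hat\Delta(B',I)\le\big(2(k-|B|)+3\big)\eta\le\big(2(k-|B'|)+1\big)\eta,$$
so $B'$ is admissible. A smallest admissible set is thus contained in $J$. The last claim follows from its admissibility with $I=J\setminus\hat J$. ∎

In Lemmas 2–4, the training fold is fixed in $\mathcal E$, and expectations are over a new trajectory. Write $X_t=(Y_t,U_t)$, where $U_t=S_t^{J\setminus\hat J}$. Define
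$$e_t(x,a)=\mathbb E\big[R_t+\hat v_{t+1}(Y_{t+1})-\hat q_t(Y_t,A_t)\mid X_t=x,A_t=a\big].$$
All bounds are for states in the supports $\mathcal X_t$. Every action has positive probability under $\pi_b$, so no policy leaves these supports.

**Lemma 2.** *The following hold uniformly.*

*(i) $|\hat\rho_t-\rho_t|\le C\eta$ and $|e_t|\le C\eta$.*

*(ii) $|\hat q_t-q_t|\le CT\eta$ and $|\hat v_t-v_t|\le CT\eta$.*

*(iii) $\mathbb E_b\big[|\hat w_{s,t}-w_{s,t}|\mid X_s=x\big]\le CT\eta$ for $0\le s\le t\le T$.*

*Proof.* By Lemma 1, the law of $(Y_t,A_t,Y_{t+1},U_t,U_{t+1})$ is within $C\eta$ of the product of two laws: the empirical law of $(Y_t,A_t,Y_{t+1})$ and the true law of $(U_t,U_{t+1})$. For any two laws $\mu,\nu$ and any event $F$,
$$\|\mu(\cdot\mid F)-\nu(\cdot\mid F)\|_1\le2\|\mu-\nu\|_1/\mu(F).$$
If $\nu(F)=0$, this holds for any choice of $\nu(\cdot\mid F)$.

Condition on $\{X_t=x\}$ and on $\{X_t=x,A_t=a\}$, both of which have probability at least $c^2$. For $x=(y,u)$ we obtain
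$$\|\pi_b(\cdot\mid x)-\hat\pi_b(\cdot\mid y)\|_1\le C\eta,\qquad\|P_t(\cdot\mid x,a)-\hat P_t(\cdot\mid y,a)\otimes Q_t(\cdot\mid u)\|_1\le C\eta,\tag{5}$$
where $Q_t$ is the law of $U_{t+1}$ given $U_t$ under $\pi_b$. The second bound also holds at the dummy step, by taking the marginal law of $X_1$.

The first bound in (5), together with $\pi_b\ge c$, gives $|\hat\rho_t-\rho_t|\le C\eta$ when $\eta$ is below a constant. Otherwise this is immediate from truncation. The second bound and $0\le\hat v_{t+1}\le1$ give $|e_t|\le C\eta$. This proves (i). Part (ii) follows by backward induction from
$$\hat q_t-q_t=-e_t+\mathbb E[\hat v_{t+1}-v_{t+1}\mid X_t,A_t].$$

For (iii), put $\tilde P^\pi_{s,t}=\hat P^\pi_{s,t}\otimes(Q_s\cdots Q_{t-1})$ for $\pi\in\{b,e\}$. Replace one transition at a time, keeping true transitions before the replaced step. By (5), each row of $P^\pi_{s,t}-\tilde P^\pi_{s,t}$ has $\ell_1$ norm at most $CT\eta$. Dropping time indices, we have entrywise
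$$\hat w\,\tilde P^b=\min\{\tilde P^e,\tilde P^b/c\},\qquad w\,P^b=P^e=\min\{P^e,P^b/c\}.$$
The last equality is Assumption 1(c), or 1(b) when $s=0$. Hence, row by row,
$$\|(\hat w-w)P^b\|_1\le\|\tilde P^e-P^e\|_1+\frac2c\|\tilde P^b-P^b\|_1\le CT\eta.\qquad∎$$

**Lemma 3.** *If $\pi_b$ is known or $d=0$, then $|\mathbb E_b\hat\psi_d-V|\le CT^{2d+2}\eta^{d+2}$.*

*Proof.* Since $\hat v_t$ is the $\pi_e$-average of $\hat q_t$, telescoping under $\pi_e$ gives
$$V=\mathbb E\,\hat v_1(Y_1)+\sum_t\mathbb E_e\,e_t(X_t,A_t).\tag{6}$$
For $d=0$, the bias is therefore
$$\sum_t\mathbb E_b\big[(\hat w_{0,t}\hat\rho_t-w_{0,t}\rho_t)e_t\big].$$
By Lemma 2, its absolute value is at most $CT^2\eta^2$.

Now let $\pi_b$ be known, so that $\hat\rho_t=\rho_t$. Define
$$g_t^{(j)}(x)=\mathbb E_b\big[(L_t-\hat W_t^{(j)})\mathbf 1\{X_t=x\}\big],\qquad\gamma_j=\max_t\|g_t^{(j)}\|_1.$$
Since $\mathbb E_b[L_t\mid X_t]=w_{0,t}$, Lemma 2(iii) gives $\gamma_0\le CT\eta$.

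The variable $L_s-\hat W_s^{(j-1)}$ is a function of the history up to $X_s$. Apply (3) with the fitted ratios, and use the Markov property of the full relevant state $X$. This yields
$$g_t^{(j)}(x')=\sum_{s<t}\sum_xg_s^{(j-1)}(x)\,\mathbb E_b\big[\hat D_{s,t}\mathbf 1\{X_t=x'\}\mid X_s=x\big].$$
By (4), we may replace $\hat D_{s,t}$ here by $\hat D_{s,t}-D_{s,t}$. Lemma 2(iii) and $\rho_s\le1/c$ give
$$\mathbb E_b\big[|\hat D_{s,t}-D_{s,t}|\mid X_s=x\big]\le CT\eta.$$
Thus $\gamma_j\le CT^2\eta\,\gamma_{j-1}$, and $\gamma_d\le CT^{2d+1}\eta^{d+1}$.

Finally, (6) gives
$$V-\mathbb E_b\hat\psi_d=\sum_t\sum_xg_t^{(d)}(x)\sum_a\pi_e(a\mid x)e_t(x,a).$$
Its absolute value is at most $CT\eta\,\gamma_d$. ∎

**Lemma 4.** *We have $|\psi_d|,|\hat\psi_d|\le CT^{d+1}$ and $\mathbb E_b(\hat\psi_d-\psi_d)^2\le CT^{2d+3}\eta$. For $d=0$, we also have $|\hat\psi_0-\psi_0|\le CT^2\eta$.*

*Proof.* All ratios, true or fitted, lie in $[0,1/c]$. Induction in (1), using Lemma 2, gives
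$$|W_t^{(j)}|,\ |\hat W_t^{(j)}|\le CT^j,\qquad\mathbb E_b|\hat W_t^{(j)}-W_t^{(j)}|\le CT^{j+1}\eta.$$
The true and fitted residuals $\delta_t$ lie in $[-1,1]$ and differ by at most $CT\eta$. Summing over $t$ gives the uniform bounds and $\mathbb E_b|\hat\psi_d-\psi_d|\le CT^{d+2}\eta$. Multiplying the two bounds gives the second moment.

For $d=0$, Lemma 2(iii) and Assumption 1(b) give the pointwise bound $|\hat w_{0,t}-w_{0,t}|\le CT\eta$. Summing over $t$ proves the last claim. ∎

**Lemma 5.** *Let $m_t^{(j)}(x)=\mathbb E_b[(W_t^{(j)})^2\mathbf 1\{X_t=x\}]$. For $j\le d$,*
$$m_t^{(0)}(x)\le m_t^{(j)}(x)\le CT^jP^e_{0,t}(x).$$

*Proof.* The case $j=0$ follows from $w_{0,t}\le1/c$.

Let $j\ge1$, and fix $x'$ and $s<t$. On $\{X_t=x'\}$, the term $w_{0,t}$ and the terms $W_r^{(j-1)}D_{r,t}$ with $r<s$ equal functions of the history up to $X_s$. So does $W_s^{(j-1)}$. By (4) and the Markov property, all cross terms in the square of (1) vanish:
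$$m_t^{(j)}(x')=m_t^{(0)}(x')+\sum_{s<t}\sum_xm_s^{(j-1)}(x)\,\mathbb E_b\big[D_{s,t}^2\mathbf 1\{X_t=x'\}\mid X_s=x\big].$$
This proves the lower bound.

Next, $D_{s,t}^2\le c^{-2}(\rho_sw_{s+1,t}+w_{s,t})$. The last conditional expectation is therefore at most $2c^{-2}P^e_{s,t}(x,x')$. The upper bound follows by induction, since $\sum_xP^e_{0,s}(x)P^e_{s,t}(x,x')=P^e_{0,t}(x')$. ∎

## B Proof of Proposition 1

**(a)** The residual $\delta_t$ has mean zero given the history through $A_t$. Hence $\mathbb E_b\psi_d=V$ and
$$\sigma_d^2=\operatorname{Var}v_1(X_1)+\sum_t\sum_xm_t^{(d)}(x)\,\mathbb E_b[\rho_t^2\delta_t^2\mid X_t=x].$$
Lemma 5 gives $\sigma_d^2\ge\sigma_0^2$ and $\sigma_d^2\le1+CT^d\sum_t\mathbb E_e\delta_t^2$. Under $\pi_e$, the decomposition
$$\sum_tR_t-V=(v_1-V)+\sum_t(q_t-v_t)+\sum_t\delta_t$$
has orthogonal terms. So $\sum_t\mathbb E_e\delta_t^2\le\operatorname{Var}_e(\sum_tR_t)\le1$.

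**(b)** Condition on a training fold in $\mathcal E$. The average of $\hat\psi_d$ over the other fold has MSE at most
$$(\mathbb E_b\hat\psi_d-V)^2+\frac4N\big\{\sigma_d^2+\mathbb E_b(\hat\psi_d-\psi_d)^2\big\}.$$
Apply part (a) and Lemmas 3 and 4. For $d=0$, use the pointwise bound in Lemma 4, and note that $T^4\eta^2/N\le T^4\eta^4$ because $\eta^2\ge1/N$.

Convexity of the square transfers the bound to the average of the two fold estimates, on the event that both folds lie in $\mathcal E$. The complement has probability at most $C/N$, and there the truncated estimator has squared error at most one.

**(c)** On $\mathcal E$, the fold average of $\hat\psi_d-\psi_d$ has conditional mean $o(N^{-1/2})$ by Lemma 3. Its conditional variance is $o(1/N)$ by Lemma 4. For $d=0$, this uses $T^2\eta\le\sqrt N\,T^2\eta^2\to0$. Therefore
$$\hat V_d-V=\frac1N\sum_{i=1}^N\big(\psi_d(H_i)-V\big)+o_p(N^{-1/2}).$$
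The hypotheses imply $T^{d+1}/\sqrt N\to0$, and $\sigma_d\ge\sigma_0$ is bounded away from zero. Since $|\psi_d|\le CT^{d+1}$, Lindeberg's condition holds.

The sample mean of $(\psi_d-V)^2/\sigma_d^2$ has expectation one and variance at most $CT^{2d+2}/(N\sigma_d^2)\to0$. The sample mean of $(\hat\psi_d-\psi_d)^2$ is $o_p(1)$ by Lemma 4. Together with $\hat V_d-V=o_p(\sigma_d)$, these facts give $\hat\sigma_d^2/\sigma_d^2\overset p\to1$. ∎

## C Proof of Proposition 2

We use two standard facts (Tsybakov, 2009, Chapter 2). First, total variation distance is at most $\frac12\sqrt{\chi^2}$. Second, suppose that two mixtures of data laws are within total variation $1/2$, and the target equals $V_0$ on all components of one and $V_1$ on all components of the other. Then every estimator has worst-case MSE at least $(V_1-V_0)^2/8$.

**Lemma 6.** *Let $P_0=P_{0,O}\otimes Q$ be a product law for $(O,U)$. Let $P$ have density $\Lambda$ with respect to $P_0$, and let $P_O$ be its $O$-marginal. Suppose that $M\ge256$, that $\ell(O)=\mathbb E_0[\Lambda\mid O]\ge1/2$, and that*
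$$\mathbb E_0\Lambda^2\le e^x\quad\text{for some }x\le\min\{1,(\log M)/(8N)\}.$$
*Draw $j$ once, uniformly from $[M]$. Given $j$, draw $N$ independent copies of $(O,U_1,\dots,U_M)$, where $(O,U_j)\sim P$ and the other components are independent with law $Q$. The resulting law is within total variation $1/8$ of $(P_O\otimes Q^{\otimes M})^{\otimes N}$.*

*Proof.* The likelihood ratio is
$$\frac1M\sum_{j=1}^M\prod_{i=1}^N\frac{\Lambda(O_i,U_{ij})}{\ell(O_i)}.$$
Under the reference law and given $O_1,\dots,O_N$, the $M$ products are independent with mean one. Each factor has second moment
$$\mathbb E_0[\Lambda^2/\ell]=1+\mathbb E_0[(\Lambda-\ell)^2/\ell]\le1+2\,\mathbb E_0(\Lambda-1)^2\le1+4x.$$
Hence $\chi^2\le e^{4xN}/M\le M^{-1/2}\le1/16$. ∎

In all constructions, $\mathcal A=\{-1,1\}$ and $\pi_e$ always chooses $1$. The set $J_0$ consists of one variable $G_t$, which is a fresh fair sign for $t<T$. The only reward is $R_T=(1+G_T)/2$. Actions are fair signs unless stated otherwise. Let $O$ be the path of $(G_t,A_t)$.

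For the bound $1/(CN)$, take $J=J_0$ and compare $\mathbb EG_T=0$ with $\mathbb EG_T=1/(2\sqrt N)$. The $N$-sample $\chi^2$ divergence is at most $e^{1/4}-1$.

**(a)** Group the other variables into $M=\lfloor(p-1)/2\rfloor\ge256$ pairs, keeping any leftover variable constant. Put $m=\lfloor(T-2)/d\rfloor-1$, so that $m\ge1$ and $m\ge T/(5d)$. Choose $\varepsilon>0$ and $\theta\in(0,\varepsilon]$ by
$$\varepsilon^2=\min\Big\{\frac1{16(d+1)^2},\ \frac{\log M}{8(d+1)N}\Big\},\qquad\theta^2\varepsilon^{2d}=\min\Big\{\varepsilon^{2d+2},\ \frac{m^d}{4N}\Big\}.\tag{7}$$

*The relevant pair.* One pair $U=(U^{\rm old},U^{\rm new})$ is relevant. It starts uniform and passes through $d$ phases. Each phase consists of $m$ writing transitions followed by one shift.

- In a writing transition, $U^{\rm old}$ is unchanged. With probability $1/m$, the sign $U^{\rm new}$ is redrawn with mean $\varepsilon A_tU^{\rm old}$, and otherwise it is unchanged. In the first phase, the mean is $\varepsilon A_t$ instead.
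- In a shift, $U^{\rm old}$ takes the value of $U^{\rm new}$, and $U^{\rm new}$ becomes a fresh fair sign.

The phases use at most $T-2$ transitions, after which the pair stays fixed. In the last transition, $G_T$ is drawn with mean $\theta U^{\rm old}$.

Call the case $\varepsilon=\theta=0$ the null, and let $Q$ be the null law of the path of $U$. The other $M-1$ pairs are independent with law $Q$. In the null instance, all pairs have law $Q$ and $V=1/2$.

*Assumption 1 holds.* Part (a) holds with $|J|=3$. For the rest, fix an action sequence and consider any run of consecutive writing transitions. By conditioning on the redraw times, we see that its kernel is entrywise between $1-\varepsilon$ and $1+\varepsilon$ times the null kernel. The same is true of the last transition, and all other transitions agree with the null.

Any time interval contains at most $d+1$ such pieces. Since $\varepsilon\le1/(4(d+1))$, its kernel lies between $3/4$ and $4/3$ times the null kernel. Averaging over action sequences preserves these bounds. Thus $P^e_{s,t}\le2P^b_{s,t}$. The null marginals are uniform on eight states, so every state has probability at least $3/32$.

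*The value.* Let $A_{l,1},\dots,A_{l,m}$ be the actions in the writing transitions of phase $l$, and define
$$\bar A_l=\sum_{i=1}^m\frac1m\Big(1-\frac1m\Big)^{m-i}A_{l,i}.$$
The coefficient of $A_{l,i}$ is the probability that the last redraw occurs at transition $i$. At the start of each phase, $U^{\rm new}$ is an independent fair sign. Conditioning phase by phase therefore gives
$$\mathbb E[G_T\mid A_1,\dots,A_T]=\theta\varepsilon^d\prod_{l=1}^d\bar A_l.$$
Under $\pi_e$, we have $\bar A_l=1-(1-1/m)^m\ge1/2$. Hence
$$V-\tfrac12\ge2^{-d-1}\theta\varepsilon^d.\tag{8}$$

*Indistinguishability.* The density of $O$ with respect to its null law is
$$\ell=1+\theta\varepsilon^dG_T\prod_l\bar A_l\ge\tfrac12.$$
In a writing transition, $U^{\rm new}$ flips with probability $(1\pm\varepsilon)/(2m)$, against $1/(2m)$ under the null. The conditional $\chi^2$ divergence is $\varepsilon^2/(2m-1)\le\varepsilon^2/m$. The density $\Lambda$ of $(O,U)$ therefore satisfies
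$$\mathbb E_0\Lambda^2\le(1+\varepsilon^2/m)^{dm}(1+\theta^2)\le e^{(d+1)\varepsilon^2}.$$
Place the relevant pair at a uniformly random position. By (7) and Lemma 6, the data law is within total variation $1/8$ of $(P_O\otimes Q^{\otimes M})^{\otimes N}$.

Under $\pi_b$, the $\bar A_l$ are independent with $\mathbb E_b\bar A_l^2\le1/m$. Thus
$$\mathbb E_0(\ell-1)^2\le\theta^2\varepsilon^{2d}m^{-d}\le\frac1{4N}.$$
It follows that $(P_O\otimes Q^{\otimes M})^{\otimes N}$ is within $\frac12(e^{1/4}-1)^{1/2}<0.27$ of the null data law. The total distance is below $1/2$. By (8), the minimax risk is at least $\theta^2\varepsilon^{2d}/C$. Substituting (7) proves (a).

**(b)** Take $M=p-1$, and define $\varepsilon$ by (7) with $d=1$. Let $Q$ be the law of a fair sign that is constant in time.

In the first model, one such variable $U$ is relevant, and the others are independent with law $Q$. Given $U$, the signs $A_{T-1}$ and $G_T$ are independent, each with mean $\varepsilon U$. Actions have no effect, so $V=1/2$. With respect to the law with $\varepsilon=0$,
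$$\ell=1+\varepsilon^2A_{T-1}G_T,\qquad\mathbb E_0\Lambda^2=(1+\varepsilon^2)^2\le e^{2\varepsilon^2}.$$

In the second model, all $M$ variables are irrelevant and independent with law $Q$. Actions are fair, and $G_T$ has mean $\varepsilon^2A_{T-1}$. Its data law is exactly $(P_O\otimes Q^{\otimes M})^{\otimes N}$, and its value is $(1+\varepsilon^2)/2$.

Both models satisfy Assumption 1, since $\varepsilon\le1/8$. Randomize the position of $U$ in the first model and apply Lemma 6. The minimax risk is at least $\varepsilon^4/32$. ∎

## D Proof of Proposition 3

We use the variable $G_t$ and the reward of Appendix C. In both constructions, a relevant variable $U$ starts with mean $\pm1/2$. In each of the first $T-2$ transitions, action $1$ keeps it and action $-1$ resets it to a fair sign. In the last transition it stays fixed, and $G_T$ is drawn with mean $\theta U$, where $0\le\theta\le1/2$.

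Every value of $(G_t,U_t)$ has probability at least $1/16$. Over any interval, $U$ retains its value with probability one under $\pi_e$, and with probability at least $1/2$ under $\pi_b$. So Assumptions 1(b) and 1(c) hold.

**(a)** Take two variables that start at $(\xi,-\xi)$, where $\mathbb E\xi=1/2$, and that are reset to a common sign. Keep all further variables constant. In one model the first variable is relevant, and in the other the second is. The two values are $1/2\pm\theta/4$.

After any reset, the variables agree. The two trajectory laws therefore differ only when the first $T-2$ actions all equal $1$. Their $\chi^2$ divergence is
$$2^{2-T}\frac{4\theta^2}{1-\theta^2}\le22\,\theta^22^{-T}.$$
With $\theta^2=\min\{1/4,\ 2^T/(44N)\}$, the $N$-sample divergence is at most $e^{1/2}-1<1$. The minimax risk is thus at least $\theta^2/32$.

For the upper bound, $\hat\psi_T$ uses the cumulative weights $L_t$. By (6), which holds for every training fold, it is conditionally unbiased. Since $\mathbb E_b(L_t\rho_t)^2=2^t$, its $L^2$ norm is at most $1+\sum_{t\le T}2^{t/2}\le5\cdot2^{T/2}$. The truncated estimator therefore has MSE $O(\min\{1,2^T/N\})$.

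**(b)** Let the $p-1$ variables $U^1,\dots,U^{p-1}$ start independently with mean $1/2$ and be reset independently. The additional probability condition then holds. Compare $\theta=0$ with the mixture in which a uniformly chosen variable is relevant. The values differ by $\theta/4$.

For $i\ne j$, we have $\mathbb E_b[U_T^iU_T^j]=2^{-T}$. Hence
$$1+\chi^2=\frac1{(p-1)^2}\sum_{i,j}\big(1+\theta^2\,\mathbb E_b[U_T^iU_T^j]\big)^N\le\frac{e^{N\theta^2}}{p-1}+\exp(N\theta^22^{-T}).$$
Choose $N\theta^2=\min\{N/4,\ \frac12\log(p-1),\ 2^T/8\}$. Then $\chi^2<1$, and the minimax risk is at least $\theta^2/128$. ∎
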